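# The price of the labels in linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bayesian Entropy Criterion (BEC) approximates the integrated conditional likelihood of a generative classifier. It has no $\log n$ penalty, because the penalties of the joint and marginal likelihoods cancel. We ask what penalty is unavoidable when the class separation is unknown. We consider linear discriminant analysis with $K$ classes in dimension $d$, both fixed, on a compact parameter set with class proportions bounded below. Assume that $K\le\max(4,d+2)$, or that $d\ge200$ and $K\le d^2/20$. Then the minimax logarithmic regret for predicting $n$ labels from their $n$ feature vectors is $\frac{\nu^*}{2}\log n+O(\log\log n)$, where $\nu^*$ is explicit. For $K\ge4$, $\nu^*=(K-1)(2d/3+1)$. Two and three classes follow other formulas, with transitions at $d=3$ and $d=6$. The integrated conditional likelihood attains this regret, and BEC omits the whole of this penalty when the features are uninformative. The formula for $K\ge4$ fails when $K-1>(d+1)(d+2)/2$.

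**Key-words:** Generative classification, Integrated conditional likelihood, BEC and BIC criteria, Minimax regret, Singular models.

## 1 Introduction

A generative classifier models features and labels jointly, but it is used only to predict the labels. It is therefore natural to assess it by the probability it gives to the labels $\mathbf y$ once the features $\mathbf x$ are known. Integrating out the parameter gives the integrated conditional likelihood, also called the supervised marginal likelihood [10]. Bouchard and Celeux [4] write it as a ratio of two integrals and apply a Laplace approximation to each. The two BIC penalties cancel, which leaves

$$\mathrm{BEC}=\max_\theta\log p(\mathbf x,\mathbf y|\theta)-\max_\theta\log p(\mathbf x|\theta).$$

This cancellation has a remarkable meaning. Linear discriminant analysis (LDA) and linear logistic regression have the same conditional distributions. The second pays $\frac12\log n$ for each of its $(K-1)(d+1)$ parameters, while the first seems to pay nothing, since the features already reveal the parameter. However, the discarded term contains the inverse Fisher information of the unlabeled mixture, which is unbounded as the classes merge. So how much of the logistic penalty does the generative assumption really save?

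Earlier answers concern a fixed parameter. At a regular parameter, Yamazaki [17] computed the bounded term that BEC discards. Related expansions underlie the criterion of [13] and the semi-supervised rates of [19]. The closest work is [18]. Under analyticity assumptions, it expresses the coefficient of $\log n$ at a singular parameter as a difference of two learning coefficients in the sense of [14], and it bounds this difference from below for mixtures with redundant labels. It does not evaluate the coefficient for LDA. Learning coefficients of normal mixtures with known variance are studied in [1]. For an unknown common covariance, the role of the third and fourth cumulants in testing appears in [6], and minimax estimation rates are given in [16, 5]. These rates describe the diameter of a set of indistinguishable parameters. Our question depends on its volume.

We determine the minimax penalty over a range of $K$ that includes the classical case $K\le d+1$. In large dimension, and within this range, LDA still pays a share of the logistic penalty close to $3/4$ for two classes, $11/16$ for three classes, and $2/3$ for four classes or more. The lower bound holds for every method of prediction. To our knowledge, neither these constants nor a matching uniform upper bound were known.

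Section 2 defines the regret and Section 3 states the results. Section 4 reduces the problem to a volume, which is bounded in Sections 5 and 6. Section 7 treats BEC, and Section 8 discusses what remains open.

## 2 Generative classifiers and label regret

The sample consists of $n$ independent pairs $(x_i,y_i)$, with $K\ge2$ classes and features in $\mathbb R^d$. Under the LDA model $m$,

$$P(Y=k)=w_k,\qquad X\mid Y=k\ \sim\ \mathcal N(\mu_k,\Sigma).$$

Fix $0<w_0<1/(K+1)$ and $B>1$. The parameter set $\Theta$ is defined by

$$w_k\ge w_0,\qquad |\mu_k|\le B,\qquad B^{-1}I\preceq\Sigma\preceq BI .$$

Its dimension is $\nu=\nu_L+d(d+3)/2$, where $\nu_L=(K-1)(d+1)$ is the dimension of the logistic model. The maxima in BEC are taken over $\Theta$.

A predictor is any conditional distribution $q(\mathbf y|\mathbf x)$. The minimax label regret is

$$R_n=\inf_q\ \sup_{\theta\in\Theta}\ E_\theta\log\frac{p(\mathbf y|\mathbf x,\theta)}{q(\mathbf y|\mathbf x)} .$$

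Let $\pi$ be any prior whose density on $\Theta$ is bounded away from zero and infinity. The integrated conditional likelihood is

$$p(\mathbf y|\mathbf x,m)=\frac{p(\mathbf x,\mathbf y|m)}{p(\mathbf x|m)}=\frac{\int p(\mathbf x,\mathbf y|\theta)\,\pi(d\theta)}{\int p(\mathbf x|\theta)\,\pi(d\theta)} .$$

We write $r_n(\theta)$ for its regret at $\theta$, so that $R_n\le\sup_\theta r_n(\theta)$. A parameter is *uninformative* if $\mu_1=\dots=\mu_K$ and the bounds on the means and on $\Sigma$ hold strictly.

Throughout, $K$ and $d$ are fixed. The letters $c,C$ denote positive constants that may depend on any fixed quantity.

## 3 The worst-case penalty

Consider the condition

$$K\le\max(4,d+2),\qquad\text{or}\qquad d\ge200\ \text{ and }\ K\le d^2/20. \tag{H}$$

Define $\beta$ and $\nu^*=\nu_L-\beta$ as follows.

| Classes | $\beta$ | $\nu^*$ |
|---|---|---|
| $K=2$ | $\min\{\frac d3,\frac{d+1}4\}$ | $\max\{\frac{2d}3+1,\frac{3(d+1)}4\}$ |
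| $K=3$ | $\min\{\frac{2d}3,\frac{5d+2}8\}$ | $\max\{\frac{4d}3+2,\frac{11d+14}8\}$ |
| $K\ge4$ | $\frac{(K-1)d}3$ | $(K-1)(\frac{2d}3+1)$ |

**Proposition 1** *Under (H), both $R_n$ and $\sup_\theta r_n(\theta)$ equal $\frac{\nu^*}2\log n+O(\log\log n)$.*

**Proposition 2** *Under (H), if the sample is drawn from an uninformative parameter $\theta$, then*

$$\mathrm{BEC}=\log p(\mathbf y|\mathbf x,\theta)+O_P(1),\qquad \log p(\mathbf y|\mathbf x,m)=\mathrm{BEC}-\frac{\nu^*}2\log n+O_P(\log\log n).$$

**Proposition 3** *For all $K\ge2$, $d\ge1$ and every integer $s\ge3$,*

$$\frac{\nu_L-\beta_s}2\log n-C\le R_n\le\frac{\nu_L}2\log n+C,\qquad \beta_s=\frac1s\Big[(K-1)d+\sum_{j=3}^{s-1}(s-j)\binom{d+j-1}{j}\Big].$$

These statements call for a few remarks.

- The fraction $2/3$ comes from skewness. An unknown covariance absorbs the second moments of the class means. Means of size $n^{-1/6}$ are therefore invisible in $\mathbf x$, whereas the labels locate them to within $n^{-1/2}$.
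- The exceptions come from balanced splits. A class of probability $1/2$ can move away from the others without creating skewness. This changes the leading term for $K=2$ when $d>3$, and for $K=3$ when $d>6$. Under (H) it never does so for $K\ge4$.
- In the two-class, four-dimensional LDA model of [4, Table 2], BIC counts 19 parameters and logistic regression counts 5. BEC has no such penalty, and $\nu^*=15/4$.
- We have $\beta_4<\beta_3$ exactly when $K-1>(d+1)(d+2)/2$. The formula for $K\ge4$ is then false, so the order $d^2$ in (H) is sharp.
- For fixed $d$ and $s$, $\beta_s/\nu_L$ has a limit smaller than $1/s$ as $K\to\infty$. The share of the logistic penalty that LDA saves thus tends to zero with many classes.

## 4 Reduction to a volume

Put

$$\bar\mu=\sum_kw_k\mu_k,\qquad a_k=\mu_k-\bar\mu,\qquad S=\Sigma+\sum_kw_ka_ka_k^T .$$

We use the coordinates $(w,a,\bar\mu,S)$, eliminating $w_K$ and $a_K$ through $\sum w_k=1$ and $\sum w_ka_k=0$. The Jacobian is bounded above and below.

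The first two cumulants of $X$ are $\bar\mu$ and $S$. For $j\ge3$, its cumulant tensor $\kappa_j(w,a)$ is that of the distribution $\sum w_k\delta_{a_k}$, and is homogeneous of degree $j$ in $a$. In particular, $\kappa_3=\sum w_ka_k^{\otimes3}$. Define

$$V(\varepsilon)=\sup_{z_3,z_4}\operatorname{vol}\{(w,a):\ w_k\ge w_0,\ |a_k|\le2B,\ |\kappa_3-z_3|\le\varepsilon,\ |\kappa_4-z_4|\le\varepsilon\}.$$

In this section $\varepsilon=n^{-1/2}$. The comparison of regrets with prior masses follows [7, 9].

### 4.1 Upper bound

**Lemma 1** *Let $Z$ be either $\mathbf x$ or $(\mathbf x,\mathbf y)$, and let $\Lambda=\log p(Z|\theta)-\log p(Z|m)$.*

*(a) If the Kullback–Leibler divergence of one observation, from $\theta$ to each $\theta'\in A$, is at most $C\varepsilon^2$, then $E_\theta(\Lambda+\log\pi(A))_+\le C'$.*

*(b) Let $T$ be the empirical mean of a vector of statistics whose moments of each order are bounded on $\Theta$, and let $\tau(\theta)=E_\theta T$. If $\pi\{\theta':|\tau(\theta')-z|\le\varepsilon\}\le U$ for all $z$, then $E_\theta\Lambda\ge-\log U-C$.*

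PROOF. (a) By Jensen's inequality, $\Lambda+\log\pi(A)$ is at most the $\pi$-average over $A$ of $\log[p(Z|\theta)/p(Z|\theta')]$. This logarithm has expectation at most $C$, and its negative part has expectation at most 1.

(b) Let $k=\dim T+1$ and $G=(1+|T-\tau(\theta)|/\varepsilon)^{-k}$. The variational formula for the divergence gives

$$E_\theta\Lambda\ge E_\theta\log G-\log\int E_{\theta'}G\ \pi(d\theta').$$

The first term is bounded. Moreover,

$$G\le\big(1+|\tau(\theta')-\tau(\theta)|/\varepsilon\big)^{-k}\big(1+|T-\tau(\theta')|/\varepsilon\big)^{k},$$

and the last factor has bounded expectation under $\theta'$. Summing over a grid of mesh proportional to $\varepsilon$ bounds the integral by $CU$. □

For the complete data, apply (a) to a Euclidean ball of radius $\varepsilon$. Apply (b) to the statistics $1_{Y=k}$, $X1_{Y=k}$ and $XX^T$, noting that $\theta$ is a Lipschitz function of their expectations. Uniformly in $\theta$, this gives

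$$E_\theta\log\frac{p(\mathbf x,\mathbf y|\theta)}{p(\mathbf x,\mathbf y|m)}=\frac\nu2\log n+O(1). \tag{1}$$

For the features alone, apply (b) to the moments of order at most four. Cumulants are polynomials in the moments, so

$$E_\theta\log\frac{p(\mathbf x|\theta)}{p(\mathbf x|m)}\ge\frac{d(d+3)}4\log n-\log V(\varepsilon)-C. \tag{2}$$

Subtracting (2) from (1),

$$\sup_\theta r_n(\theta)\le\frac{\nu_L}2\log n+\log V(\varepsilon)+C. \tag{3}$$

### 4.2 Lower bound

A *cell of order $s$* is a set $\mathcal E$ of pairs $(w,a)$ on which $|a|=O(\varepsilon^{1/s})$ and on which each $\kappa_j$, $3\le j<s$, varies by $O(\varepsilon)$. It is *centered* if these cumulants are themselves $O(\varepsilon)$. For large $n$, the set

$$A=\{(w,a)\in\mathcal E,\ |\bar\mu|\le\varepsilon,\ |S-I|\le\varepsilon\}$$

is contained in $\Theta$.

**Lemma 2** *The divergence between the feature distributions of any two points of $A$ is $O(\varepsilon^2)$. If the cell is centered, so is the divergence from $\mathcal N(0,I)$ to any of them. For any cell,*

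$$R_n\ge\frac{\nu_L}2\log n+\log\operatorname{vol}(\mathcal E)-C. \tag{4}$$

PROOF. For large $n$, all component means are close to $0$ and all covariances are close to $I$. The feature densities are then at least $ce^{-0.6|x|^2}$, and their parameter derivatives of any fixed order are at most $Ce^{-0.4|x|^2}$. Replacing $(\bar\mu,S)$ by $(0,I)$ changes a density by $O(\varepsilon e^{-0.4|x|^2})$.

Now let $f_t$ be the density with coordinates $(w,ta,0,I)$. Near $t=0$, its Fourier transform is

$$\exp\Big(-\frac{|\xi|^2}2+\sum_{j\ge3}\frac{(it)^j}{j!}\langle\kappa_j,\xi^{\otimes j}\rangle\Big).$$

Its Taylor polynomial of degree $s-1$ in $t$ is therefore the standard normal density times a polynomial in $(t,x,\kappa_3,\dots,\kappa_{s-1})$. The remainder at $t=1$ is $O(|a|^se^{-0.4|x|^2})$.

Thus two densities from $A$ differ by $O(\varepsilon e^{-0.4|x|^2})$. Their chi-square divergence, and hence their Kullback–Leibler divergence, is $O(\varepsilon^2)$. For a centered cell, the same comparison applies with $a=0$.

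To obtain (4), draw $\theta$ uniformly on $A$. Then

$$R_n\ge I(\theta;\mathbf y|\mathbf x)=I(\theta;\mathbf x,\mathbf y)-I(\theta;\mathbf x).$$

The last term is bounded, by the first part of the lemma. The complete data give an estimator of $\theta$ with mean squared error $O(1/n)$. Since the normal law maximizes entropy at a given second moment, $I(\theta;\mathbf x,\mathbf y)\ge\log\operatorname{vol}(A)+\frac\nu2\log n-C$. Finally, $\operatorname{vol}(A)\ge c\,\varepsilon^{d(d+3)/2}\operatorname{vol}(\mathcal E)$. □

PROOF OF PROPOSITION 3. The upper bound is (3) with $V\le C$.

For the lower bound, take $|a_k|\le\varepsilon^{1/s}$ for $k<K$, a set of volume of order $\varepsilon^{(K-1)d/s}$. On this set, each of the $\binom{d+j-1}j$ distinct entries of $\kappa_j$ is $O(\varepsilon^{j/s})$. For $j<s$, divide the range of each entry into $O(\varepsilon^{j/s-1})$ intervals of length $\varepsilon$. One of the resulting cells has volume at least $c\varepsilon^{\beta_s}$, and (4) applies. □

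For $s=3$ no division is needed, and the cell is centered. Two other centered cells, both of order 4, explain the exceptions.

*Two classes.* Write $a_1=w_2u$ and $a_2=-w_1u$. Then

$$\kappa_3=w_1w_2(1-2w_1)u^{\otimes3},\qquad \kappa_4=w_1w_2(1-6w_1w_2)u^{\otimes4}. \tag{5}$$

The conditions $|1-2w_1|\le\varepsilon^{1/4}$ and $|u|\le\varepsilon^{1/4}$ define a centered cell with volume of order $\varepsilon^{(d+1)/4}$.

*Three classes.* Write

$$a_1=(1-w_1)u,\qquad a_2=-w_1u+w_3v,\qquad a_3=-w_1u-w_2v .$$

This change of variables has Jacobian bounded above and below. With symmetric tensor products,

$$\kappa_3=\alpha u^3-buv^2+gv^3,\qquad \alpha=w_1(1-w_1)(1-2w_1),\qquad b=3w_1w_2w_3(1-w_1), \tag{6}$$

where $g=w_2w_3(w_3^2-w_2^2)$. The conditions $|1-2w_1|\le\varepsilon^{1/4}$, $|u|\le\varepsilon^{1/4}$ and $|v|\le\varepsilon^{3/8}$ define a centered cell. Since $w_0<1/4$, its volume is of order $\varepsilon^{(5d+2)/8}$.

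In every case, then, there is a centered cell with volume of order $\varepsilon^\beta$. By (3) and (4), Proposition 1 follows from the next statement, which is proved in Sections 5 and 6.

**Proposition 4** *Under (H), $V(\varepsilon)\le C\varepsilon^\beta(\log1/\varepsilon)^C$ for all small $\varepsilon$.*

## 5 Two and three classes

Here it is enough to constrain the third and fourth cumulants of each coordinate separately. For fixed $w$, the volume is then bounded by the $d$-th power of its one-dimensional analogue. We repeatedly use the fact that $\{u\ge0:|u^\rho-z|\le\eta\}$ has length at most $(2\eta)^{1/\rho}$ when $\rho\ge1$. Put $\delta=|1-2w_1|$.

### 5.1 Two classes

The coefficient of $\kappa_4$ in (5) is bounded away from zero when $\delta\le1/2$. Each coordinate of $u$ is therefore confined to a set of length at most $C\min\{(\varepsilon/\delta)^{1/3},\varepsilon^{1/4}\}$. Splitting the integral at $\delta=\varepsilon^{1/4}$ gives

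$$V(\varepsilon)\le C\int_0^1\min\{(\varepsilon/\delta)^{1/3},\varepsilon^{1/4}\}^d\,d\delta\le C\big(\varepsilon^{d/3}+\varepsilon^{(d+1)/4}\big)\log(1/\varepsilon).$$

### 5.2 Three classes

By symmetry, assume that $w_1$ is the largest weight. For scalar $u,v$, let $T(u,v)$ be the cubic (6) and let $Q(u,v)$ be the fourth cumulant. We claim that

$$\operatorname{area}\{|T-z_3|\le\varepsilon,\ |Q-z_4|\le\varepsilon\}\le C\min\{\varepsilon^{2/3}\delta^{-1/6},\ \varepsilon^{5/8}\}. \tag{7}$$

The first term reflects the classical dependence of the area of a binary cubic on its discriminant; see [3].

In polar coordinates, the part of $\{|T-z_3|\le\varepsilon\}$ over a set $\Omega$ of directions has area at most

$$C\varepsilon^{2/3}\int_\Omega|T(\omega)|^{-2/3}d\omega. \tag{8}$$

At a nonzero critical point of $\sum w_ka_k^3$ on the plane $\sum w_ka_k=0$, all the $a_k^2$ are equal. This forces $w_1=1/2$ and $v=0$.

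Fix small $\delta_0,t_0>0$. Outside the region $\{\delta<\delta_0,\ |v|<t_0|u|\}$, compactness gives $|T|+|\partial_\omega T|\ge c$ on the unit circle. As $T$ has a bounded number of monotone pieces there, the directions with $|T|\le\eta$ have measure $O(\eta)$. The integral in (8) is thus bounded, and this part contributes $O(\varepsilon^{2/3})$, which satisfies (7).

Inside the region, put $t=v/u$, so that $T=u^3(\alpha-bt^2+gt^3)$. The substitution $y=t\sqrt{b-gt}$ bounds the integral in (8) by

$$C\int_{\mathbb R}|\alpha-y^2|^{-2/3}dy\le C'\delta^{-1/6}.$$

For the second bound in (7), note that $Q(1,0)=-1/8$ when $\delta=0$. In the coordinates $\rho=u|Q(1,t)|^{1/4}$ and $t$, we have $Q=-\rho^4$ and $T=\rho^3\sigma(t)$. At $\delta=t=0$, $\sigma''=-2b\,8^{3/4}$, so $|\sigma''|\ge c$ throughout the region if $\delta_0,t_0$ are small enough.

For fixed $\rho$, the admissible values of $t$ therefore have length at most $C(\varepsilon/|\rho|^3)^{1/2}$. The area element is at most $C|\rho|\,d\rho\,dt$, so the area is at most

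$$C\varepsilon^{1/2}\int_{|\rho^4+z_4|\le\varepsilon}|\rho|^{-1/2}d\rho\le C'\varepsilon^{5/8}.$$

This proves (7). Integrating its $d$-th power in $\delta$, again splitting at $\varepsilon^{1/4}$, yields

$$V(\varepsilon)\le C\big(\varepsilon^{2d/3}+\varepsilon^{(5d+2)/8}\big)\log(1/\varepsilon).$$

## 6 Four classes or more

From now on only $\kappa_3$ is used, and the bounds are uniform in $w$.

### 6.1 A mean value formulation

Let $\Gamma$ be a $d\times d\times d$ array of independent standard normal variables. For a bounded integrable function $g$ on $\mathbb R^d$, put

$$\hat g(\Gamma,\ell)=\int g(x)\,e^{i\langle\Gamma,x^{\otimes3}\rangle+i\ell\cdot x}dx,\qquad \|g\|_p^p=E\int_{\mathbb R^d}|\hat g(\Gamma,\ell)|^pd\ell .$$

For even $p$, take half of the signs positive and half negative, and set

$$H=\Big\{\sum_{k=1}^p\pm x_k=0\Big\},\qquad D=\dim H=(p-1)d,\qquad F=\sum_{k=1}^p\pm x_k^{\otimes3}.$$

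Fourier inversion gives, for real $g$,

$$\|g\|_p^p=c\int_H\prod_kg(x_k)\,e^{-|F|^2/2}. \tag{9}$$

Let $g_R(x)=e^{-|x|^2/R^2}$. Call $p$ *good* if $\|g_R\|_p\le C(\log R)^C$ for $R\ge2$. By Hölder's inequality, the good exponents form an interval.

**Lemma 3** *(a) If $K$ is good, then $V(\varepsilon)\le C\varepsilon^{(K-1)d/3}(\log1/\varepsilon)^C$.*

*(b) An even $p\ge4$ is good as soon as $\|g_R\|_p$ or $\|1_{|x|\le R}\|_p$ is $O(R^\eta)$ for every $\eta>0$.*

*(c) The exponent $4$ is good.*

PROOF. (a) Put $a_k=\varepsilon^{1/3}x_k$ and $R=2B\varepsilon^{-1/3}$. For fixed $w$, the volume to be bounded is at most $C\varepsilon^{(K-1)d/3}$ times

$$\int_{\sum w_kx_k=0}\prod_kg_R(x_k)\,e^{-|\sum w_kx_k^{\otimes3}-z|^2/2}\ \le\ C\,E\int\prod_k|\hat g_R(w_k\Gamma,w_k\ell)|\,d\ell ,$$

where $z=z_3/\varepsilon$. Since $w_0\le w_k\le1$, the density of $w_k\Gamma$ is at most a constant times that of $\Gamma$. Hölder's inequality then bounds the right side by $C\|g_R\|_K^K$.

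(b) Let $v(\varepsilon)=\operatorname{vol}\{x\in H:|x|\le1,\ |F|\le\varepsilon\}$. By resolution of singularities, $v(\varepsilon)\asymp\varepsilon^\lambda(\log1/\varepsilon)^k$ for some $\lambda>0$ and some integer $k\ge0$, as for the sublevel sets of any nonzero real polynomial near a zero [2, 14].

Rescale (9) by $R$ and sum over shells in $|x|$ and $R^3|F|$. By homogeneity, and because $v(j\varepsilon)\le Cj^\lambda v(\varepsilon)$ for $j\ge1$, the $p$-th powers of both norms are of order $R^Dv(R^{-3})$. The hypothesis forces $\lambda\ge D/3$, which gives the logarithmic bound.

(c) When $x_1+x_2=x_3+x_4$, the tensor $F$ is, up to a constant, the symmetric product of $x_1+x_2$, $x_1-x_3$ and $x_1-x_4$. These three vectors are coordinates on $H$. The norm of a symmetric product of three vectors is comparable to the product of their norms. Hence $v(\varepsilon)\le C\varepsilon^d(\log1/\varepsilon)^2$, and $d=D/3$. □

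It remains to find a good even exponent $p\ge K$ under each part of (H).

### 6.2 Up to $d+2$ classes

**Lemma 4** *If $J$ is an integer with $1\le J\le2d/3$, then $p=2J+2$ is good.*

For $d\ge2$, the choice $J=\lceil d/2\rceil$ is allowed and gives $p\ge d+2$.

The proof uses the log canonical threshold of a polynomial map $F$ on $\mathbb C^D$,

$$\operatorname{lct}(F)=\sup\{s:|F|^{-2s}\text{ is integrable near }0\},$$

and two known properties.

- If $F_t\to F_0$ locally uniformly, then $\operatorname{lct}(F_0)\le\liminf\operatorname{lct}(F_t)$ [8, Theorem 0.2].
- If $F$ has real coefficients and $0<s<\operatorname{lct}(F)$, then $|F|^{-s}$ is integrable near $0$ in $\mathbb R^D$. Indeed, on a resolution defined over $\mathbb R$, the real threshold is the same minimum taken over fewer divisors; see [11].

PROOF. Let $e_1$ be the first basis vector, and study $F$ on $H$ near $x_1=\dots=x_p=e_1$. Write $x_k=e_1+b_k$, so that $\sum\pm b_k=0$, and put $G=\sum\pm b_kb_k^T$. The constant and linear terms cancel, leaving

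$$F_{1jl}=(1+1_{j=1}+1_{l=1})\,G_{jl}+O(|b|^3).$$

Apply the first property to $t^{-2}F(e_1+tb)$. It shows that the threshold of $F$ at this point is at least $\operatorname{lct}(G)$.

The form $\sum\pm t_k^2$ has rank $p-2$ on the hyperplane $\sum\pm t_k=0$. In suitable complex coordinates, therefore, $G=Z^TZ$ with $Z\in\mathbb C^{2J\times d}$, and $G$ does not depend on the remaining coordinates.

Take $Z$ standard complex Gaussian. Let $\sigma_1\le\dots\le\sigma_d$ be the singular values of a complex symmetric Gaussian matrix. Their density is proportional to $\prod_j\sigma_je^{-\sigma_j^2}\prod_{i<j}(\sigma_j^2-\sigma_i^2)$, which is at most $\prod_j\sigma_j^{2j-1}e^{-\sigma_j^2}$. Write $e^{-\lambda^2|Z^TZ|^2}$ as a Gaussian Fourier integral and integrate each row of $Z$. For $\lambda\ge2$,

$$Ee^{-\lambda^2|Z^TZ|^2}=E\prod_j(1+c\lambda^2\sigma_j^2)^{-J}\le C(\log\lambda)^d\lambda^{-2\sum_j\min(j,J)} .$$

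Consequently,

$$\operatorname{lct}(G)\ge Jd-\frac{J(J-1)}2=\frac D3+\frac{(J-1)(2d-3J)}6\ge\frac D3 .$$

Fix $0<s<D/3$. By the second property, $|F|^{-s}$ is integrable on $H\cap U^p$ for some small real ball $U$ about $e_1$. Then (9) gives $\|1_{rU}\|_p^p\le Cr^{D-3s}$.

The norm is invariant under rotations and, by (9), monotone on nonnegative functions. The ball of radius $R$ is covered by the unit ball and $O(\log R)$ rotated sets $rU$ with $r\le R$. The triangle inequality gives

$$\|1_{|x|\le R}\|_p\le CR^{(D-3s)/p}\log R .$$

Since $s$ is arbitrarily close to $D/3$, Lemma 3(b) applies. □

### 6.3 Quadratically many classes

**Lemma 5** *Let $d\ge200$ and $t=\lfloor d/8\rfloor$. Then $p=4t^2+2$ is good.*

Note that $4t^2\ge d^2/20$. The proof chooses an ellipsoid on which the oscillatory integral cannot concentrate near a hyperplane. This device is in the spirit of Wolff's two-ends reduction [15].

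PROOF. Fix $0<\eta\le1/(3p)$ and put $N=d-2t$.

*Step 1: an extremal Gaussian.* Let $\phi(M)$ be the transform $\hat g(\Gamma,\ell)$ of $g(x)=e^{-x^TMx}$. Given $(\Gamma,\ell)$ with $\hat g_R\ne0$, choose $M\succeq R^{-2}I$ maximizing $|\phi(M)|(\det M)^\eta$. A maximizer exists because $|\phi(M)|\le C(\det M)^{-1/2}$, and it satisfies

$$|\hat g_R|\le|\phi(M)|\det(R^2M)^\eta. \tag{10}$$

Let $\delta_1\ge\dots\ge\delta_d$ be the numbers in $\{R,R/2,R/4,\dots\}$ such that the eigenvalues of $M^{-1/2}$ lie in the intervals $(\delta_j/2,\delta_j]$. Put $\Delta=\operatorname{diag}(\delta_j)$. For each $\delta$, there is a fixed list of at most $C\prod_{i<j}\delta_i/\delta_j$ orthogonal matrices, one of which, $O$, satisfies

$$I/16\preceq\tilde M:=\Delta O^TMO\Delta\preceq64I. \tag{11}$$

To see this, let $\mathcal G$ consist of the exponentials of the skew matrices with $|A_{ij}|\le c\delta_j/\delta_i$ for $i<j$. For small $c$, this set is symmetric, has Haar measure at least $c'\prod_{i<j}\delta_j/\delta_i$, and satisfies $\|\Delta^{-1}P\Delta\|_{\rm op}\le2$ for $P\in\mathcal G$. Take a maximal disjoint family of translates $O\mathcal G$. The sets $O\mathcal G^2$ cover the orthogonal group, so one of them contains an eigenvector matrix of $M$. This gives (11).

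We now bound the contribution of one pair $(\delta,O)$. By rotation invariance, take $O=I$.

*Step 2: transversality.* Write $x=\Delta(u,v)$ with $u\in\mathbb R^t$ and $v\in\mathbb R^{d-t}$. Then

$$\phi(M)=\psi\det\Delta,\qquad \psi=\int\psi_u\,du,$$

where $\psi_u$ is the integral in $v$.

For a unit vector $\xi\in\mathbb R^t$, put $s(u)=e^{-L(\xi\cdot u)^2}$. Multiplying the Gaussian by $s^j$, $j\ge1$, increases $M$ and multiplies its determinant by at least $1+L/64$. By maximality,

$$\Big|\int\psi_us^jdu\Big|\le(1+L/64)^{-\eta}|\psi| .$$

Choose $L$ so that $2^d(1+L/64)^{-\eta}\le1/2$. Expanding $(1-s)^d$ gives

$$|\psi|\le2\int|\psi_u|(1-s)^ddu\le C\int|\psi_u|\,|\xi\cdot u|^{2d}du .$$

By Hölder's inequality, $|\psi|^{4t}\le C\int|\psi_u|^{4t}|\xi\cdot u|^{8td}e^{|u|}du$.

Apply this $t$ times, with $\xi$ orthogonal to the points $u_i$ already chosen. Writing $U=(u_1,\dots,u_t)$, we get

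$$|\psi|^p\le C\int W(\tilde M,U)\,|\det U|^{8td}e^{\sum|u_i|}dU,\qquad W=|\psi|^2\prod_{i=1}^t|\psi_{u_i}|^{4t}. \tag{12}$$

The function $W$ is the modulus of a holomorphic function of $\tilde M$. By the submean inequality, it is at most a constant times its integral over a fixed bounded set of complex symmetric matrices with real part at least $I/32$. This removes the dependence of $\tilde M$ on $(\Gamma,\ell)$. It therefore suffices to bound $E\int W\,d\ell$ uniformly over fixed matrices of that set.

*Step 3: Gaussian integration.* Expand $E\int W\,d\ell$ as in (9). The result is an integral over $p$ points, of which two are free and $4t$ lie on each fibre $u=u_i$. The integrand is a product of Gaussian amplitudes times $e^{-|F|^2/2}$.

Bound each amplitude by $e^{-|(u,v)|^2/32}$, and keep in $|F|^2$ only the entries $F_{ljk}$ with $l\le t<j,k$. Reversing the expansion, we may thus assume that $\tilde M=I/32$ and that the cubic phase is

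$$v^T\Delta'Q(u)\Delta'v,\qquad Q(u)=\sum_{l\le t}\delta_lu_lQ_l .$$

Here $\Delta'=\operatorname{diag}(\delta_{t+1},\dots,\delta_d)$, and the $Q_l$ are independent GOE matrices of size $d-t$.

Plancherel's formula gives $\int|\psi|^2d\ell=C/\det\Delta$. For every $\ell$, Gaussian integration gives $|\psi_u|^{4t}\le Ce^{-c|u|^2}\Phi(Q(u))$, where

$$\Phi(A)=\Big|\int e^{-|v|^2/32+iv^T\Delta'A\Delta'v}dv\Big|^{4t}=C\det\big(I+(32\Delta'A\Delta')^2\big)^{-t}.$$

Let $h_i$ be the Gram–Schmidt lengths of the vectors $\operatorname{diag}(\delta_1,\dots,\delta_t)u_i$, so that $\prod h_i=\delta_1\cdots\delta_t|\det U|$. Given $Q(u_1),\dots,Q(u_{i-1})$, the matrix $Q(u_i)$ has the form $h_iQ+A$, with $A$ fixed and $Q$ an independent GOE matrix. Since $\Phi$ is the Fourier transform of a positive measure, $E\Phi(h_iQ+A)\le E\Phi(h_iQ)$.

Let $\sigma_1\le\dots\le\sigma_{d-t}$ be the singular values of $Q$. Taking $N$-th exterior powers shows that the product of the $N$ largest singular values of $\Delta'Q\Delta'$ is at least $\prod_{j>2t}\delta_j^2\prod_{j>t}\sigma_j$. Hence

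$$E\Phi(h_iQ)\le C\Big(h_i^N\prod_{j>2t}\delta_j^2\Big)^{-2t}E\prod_{j>t}\sigma_j^{-2t}.$$

The last expectation is finite. Indeed, the GOE eigenvalue formula bounds the density of the $\sigma_j$ by $C\prod\sigma_j^{j-1}e^{-c\sigma_j^2}$. Integrating successively from $\sigma_1$ upward only requires, for $i>t$,

$$\frac{i(i+1)}2-2t(i-t)=\frac{(i-2t)^2+i}2>0 .$$

Conditioning successively on the $Q(u_i)$, we obtain

$$E\int W\,d\ell\le\frac{Ce^{-c|U|^2}}{\det\Delta}\,|\det U|^{-2tN}\prod_j\delta_j^{-\gamma_j},\qquad \gamma_j=\begin{cases}2tN,&j\le t,\\0,&t<j\le2t,\\4t^2,&j>2t.\end{cases}$$

The power of $\det U$ in (12) absorbs the singularity. We may also use the trivial bound $\Phi\le C$. Taking a geometric mean of the two bounds, the contribution of $(\delta,O)$ to $E\int|\phi(M)|^pd\ell$ is at most

$$C\prod_j\delta_j^{\,p-1-\zeta\gamma_j}\qquad\text{for any }\zeta\in[0,1]. \tag{13}$$

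*Step 4: summation.* The mean of the $\gamma_j$ is $\bar\gamma=6t^2N/d\ge9t^2/2$. Choose $\zeta$ so that $\zeta\bar\gamma=p-1-3\eta p$. Then $\zeta\in[0,1]$, and

$$\zeta(\bar\gamma-4t^2)\ge4t^2/9\ge d .$$

Put $S_i=\zeta\sum_{j\le i}(\gamma_j-\bar\gamma)$. For $i\ge2t$, we have $S_i=\zeta(d-i)(\bar\gamma-4t^2)\ge d(d-i)$. On $[0,2t]$ the sequence is concave with $S_0=0$, so $S_i\ge\frac i{2t}S_{2t}\ge id$. Thus $S_i\ge i(d-i)$ for every $i$, and

$$\prod_{i<j}\frac{\delta_i}{\delta_j}\ \prod_j\delta_j^{-\zeta(\gamma_j-\bar\gamma)}=\prod_{i<d}\Big(\frac{\delta_i}{\delta_{i+1}}\Big)^{i(d-i)-S_i}\le1 .$$

Combining this with (10), (13) and the number of matrices $O$,

$$\|g_R\|_p^p\le C\sum_\delta\prod_j(R/\delta_j)^{2\eta p}\delta_j^{3\eta p}\le C'R^{3\eta pd}.$$

Since $\eta$ is arbitrarily small, Lemma 3(b) applies. □

Lemmas 3, 4 and 5 show that every $K\ge4$ satisfying (H) is good. Together with Section 5, this proves Proposition 4, and hence Proposition 1.

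## 7 Asymptotic behavior of BEC

PROOF OF PROPOSITION 2. After an affine change of variables, the true feature distribution is $\mathcal N(0,I)$, with density $\varphi$.

*The integrated likelihoods.* Let $A$ be built on a centered cell with volume of order $\varepsilon^\beta$, where $\varepsilon=n^{-1/2}$. Consider

$$\log p(\mathbf x|\theta)-\log p(\mathbf x|m)+\log\pi(A).$$

By Lemmas 1(a) and 2, its positive part has bounded expectation. By (2) and Proposition 4, its expectation is at least $-C\log\log n$. Its absolute value therefore has expectation $O(\log\log n)$, and

$$\log p(\mathbf x|\theta)-\log p(\mathbf x|m)=\Big(\frac{d(d+3)}4+\frac\beta2\Big)\log n+O_P(\log\log n).$$

The same argument with (1) gives $\frac\nu2\log n+O_P(1)$ for the complete data. Subtracting,

$$\log p(\mathbf y|\mathbf x,m)=\log p(\mathbf y|\mathbf x,\theta)-\frac{\nu^*}2\log n+O_P(\log\log n).$$

*The maximized likelihoods.* It remains to show that both maxima in BEC exceed the log-likelihoods at $\theta$ by $O_P(1)$. For the complete data, this is the usual result for a regular exponential family.

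Let $\tilde\theta$ maximize the marginal likelihood. The functions $\log p(x|\theta')$ are Lipschitz in $\theta'$ with constant $C(1+|x|^2)$, so they form a Donsker class [12, Example 19.7]. The divergence from $\varphi$ to $p(\cdot|\tilde\theta)$ is therefore $O_P(n^{-1/2})$. By the Hellinger bound on expectations, each moment of $p(\cdot|\tilde\theta)$ is within $O_P(n^{-1/4})$ of the corresponding moment of $\varphi$.

These moment differences are polynomials in the parameter. Finite normal mixtures are identifiable, so the polynomials vanish simultaneously only when all $\mu_k=0$ and $\Sigma=I$. By Hilbert's basis theorem, finitely many of them have the same common zeros. The Łojasiewicz inequality then gives $\omega>0$ such that, with probability tending to one,

$$\max_k|\tilde\mu_k|+|\tilde\Sigma-I|\le n^{-\omega},\qquad \max_i|x_i|\le\log n .$$

Expand the density ratio in the means and covariance to a fixed order $L>2/\omega$. On this event,

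$$p(x_i|\tilde\theta)/\varphi(x_i)=1+P(x_i)+O(1/n),\qquad \max_i|P(x_i)|=o(1).$$

Here $P$ belongs to the finite-dimensional space $\mathcal P$ of polynomials of degree at most $2L$ with mean zero under $\varphi$. Since $\log(1+y)\le y-y^2/4$ near zero,

$$0\le\log\frac{p(\mathbf x|\tilde\theta)}{p(\mathbf x|\theta)}\le\sup_{P\in\mathcal P}\sum_i\Big(P(x_i)-\frac{P(x_i)^2}4\Big)+O(1).$$

The supremum is $O_P(1)$, by the central limit theorem and the law of large numbers in a basis of $\mathcal P$. □

## 8 Discussion

The cancellation behind BEC is valid at each regular parameter, but it cannot be made uniform by changing the prior or the predictor. Under (H), a penalty $\frac{\nu^*}2\log n$ is unavoidable, and ordinary priors already attain it.

This matters for model choice. Suppose that the features are uninformative, and compare LDA with the model in which all classes share one normal distribution. With independent priors on the proportions and on the other parameters, the smaller model pays $\frac{K-1}2\log n$. Since $\nu^*>K-1$, Proposition 2 shows that under (H) the integrated conditional likelihood selects it with probability tending to one. The difference between the two BEC values stays bounded in probability.

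The results concern logarithmic loss under a correct model, with proportions bounded below. They do not describe the error rate. Outside (H), only the bounds of Proposition 3 are proved. The exact number of classes at which the two-thirds formula stops is not determined, and neither are the penalties of the other covariance structures compared in [4].

## References

[1] M. Aoyagi. A Bayesian learning coefficient of generalization error and Vandermonde matrix-type singularities. *Communications in Statistics – Theory and Methods*, 39, 2010.

[2] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko. *Singularities of Differentiable Maps*, volume II. Birkhäuser, 1988.

[3] M. A. Bean. An isoperimetric inequality for the area of plane regions defined by binary forms. *Compositio Mathematica*, 92, 1994.

[4] G. Bouchard and G. Celeux. Model selection in supervised classification. INRIA Research Report 5391, 2004.

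[5] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

[6] H. Chen and J. Chen. Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statistica Sinica*, 13, 2003.

[7] B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 36, 1990.

[8] J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Annales Scientifiques de l'École Normale Supérieure*, 34, 2001.

[9] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *The Annals of Statistics*, 25, 1997.

[10] P. Kontkanen, P. Myllymäki, and H. Tirri. Classifier learning with supervised marginal likelihood. In *Uncertainty in Artificial Intelligence*, 2001.

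[11] M. Saito. On real log canonical thresholds. arXiv:0707.2308, 2007.

[12] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[13] V. Vandewalle, C. Biernacki, G. Celeux, and G. Govaert. A predictive deviance criterion for selecting a generative model in semi-supervised classification. *Computational Statistics and Data Analysis*, 64, 2013.

[14] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[15] T. Wolff. An improved bound for Kakeya type maximal functions. *Revista Matemática Iberoamericana*, 11, 1995.

[16] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48, 2020.

[17] K. Yamazaki. Asymptotic accuracy of distribution-based estimation for latent variables. arXiv:1204.2069, 2012.

[18] K. Yamazaki. Asymptotic accuracy of Bayes estimation for latent variables with redundancy. arXiv:1205.3234, 2012.

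[19] J. Zhu. Semi-supervised learning: the case when unlabeled data is equally useful. arXiv:2005.11018, 2020.
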